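# Position-Free Transformers are Universal Predictors Unless Their Spans Resonate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Transformer with finite attention spans and no positional encoding is a universal predictor. With a set $K$ of spans, its best log loss tends with depth to the entropy rate of every stationary source if and only if $\gcd_{k\in K}\binom k2=1$. Otherwise it fails only on periodic inputs, and we give the excess loss exactly. When the condition holds, iterated window averages already form a sufficient state, with no attention weights or feedforward layers. If one span is also even, these averages determine the entire receptive field at every large depth. No single span $k\ge3$ is universal, but almost every sparse mask is.

## 1 Introduction

Language modeling as next-symbol prediction goes back to Shannon (1951). In information theory, a predictor is universal if it attains the entropy rate of every stationary source, or competes with every finite-state machine on every sequence (Ziv & Lempel, 1978; Feder et al., 1992).

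Basu, Choraria and Varshney (2023) brought this notion to Transformers. They treat the attention layers as the state function of a finite-state Markov predictor, and show that a count estimator on that state reaches the information-theoretic limit. Their theorem assumes that the state loses no relevant information, and they offer the identity function as an example. The decoder they define, however, has no positional encoding, so each layer sees the earlier positions in its window as an unordered collection. They also discuss informally what attention weights, feedforward networks (FFNs) and positional encodings contribute. This leads us to ask: *which of these components does universal prediction need, and for which sources?*

Earlier work does not settle this. The universal approximation construction of Yun et al. (2020), on which Akman et al. (2026) model their predictor for non-Markovian data, uses positional encodings. Kazemnejad et al. (2023) recover positions without them, but by attending to a start token, which a finite span eventually loses. Dawes et al. (2026) show that local mixing creates a recency bias.

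Two recent papers are closest to ours. Li, Mao and Teng (2026) show that a sliding window without positional encoding is Turing complete when the model writes its own tokens, and they note that their construction does not recover positions inside the window. Li and Cotterell (2026) characterize local attention by a temporal logic and prove that a window of several predecessors is strictly less expressive than a window of one. The existence of inputs whose order a window cannot resolve is therefore known. To our knowledge, the sources on which this costs anything, and the designs that avoid the cost, have not been identified.

Our main result is a reconstruction theorem for arbitrary finite masks: iterated averages at one position determine the receptive field, apart from a bounded far end, up to a periodic perturbation. It follows that averaging suffices for totally ergodic sources, and that adding FFNs suffices for all aperiodic sources. For contiguous spans we obtain the exact limiting loss of every stationary source and an arithmetic criterion for universality. The analytic tool is Szegő's theorem on power series with finitely many distinct coefficients. Borichev et al. (2017) use related ideas to study spectra of finite-valued processes.

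## 2 Definitions and Preliminaries

### 2.1 Finite-State Markov Predictors (FSMPs)

Let $\mathcal X$ be a finite alphabet containing $0$ and $1$. A *past* is a sequence $x=(x_0,x_1,\dots)$, where $x_j$ is the token $j$ steps back. Write $(Tx)_j=x_{j+1}$. A past is *periodic* if $T^px=x$ for some $p\ge1$.

An FSMP is a pair $(g,f)$. The state function $g$ depends on finitely many tokens of the past, and $f$ assigns a probability distribution to each state.

### 2.2 Position-Free Transformers

**Masks.** A *mask* is a finite nonempty set $D$ of positive integers, called *lags*. A *design* $\mathcal D$ is a finite set of masks, all available to the heads of every layer. We assume that $1$ is a lag of some mask, since otherwise $x_1$ is never read. The largest lag is denoted $d$.

*Span* $k\ge2$ is the mask $\{1,\dots,k-1\}$, which covers $k$ tokens together with the current one.

**Layers.** The initial hidden state is an embedding of the current token. A layer computes the new hidden state from the current one and, for each $D\in\mathcal D$, the multiset of hidden states at the lags in $D$. This covers softmax attention without positional encoding, with any number of heads, residual connections, normalization and FFNs.

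An $L$-layer network reads at most $x_0,\dots,x_{dL}$. We ignore the first $dL$ positions of a text, which do not affect its limiting loss.

**Notation.** Put $A_D(z)=\sum_{j\in D}z^j$. For a sequence $a$ and a polynomial $Q=\sum q_jz^j$, put $\langle a,Q\rangle=\sum a_jq_j$. Let $\mathbf 1_e(x)$ be the indicator sequence of the letter $e$ in $x$. Finally, put
$$
n_L=\begin{cases}dL&\text{if } d-1 \text{ is a lag},\\ dL-(d-1)^2&\text{otherwise.}\end{cases}
$$
For every set of spans, $n_L=dL$.

## 3 Performance Limits of Position-Free Transformers

### 3.1 Position-free Transformers as FSMPs

We compare two state functions. The *full state* is given by $c_0(x)=x_0$ and
$$
c_{t+1}(x)=\Big(c_t(x),\ \big(\{\!\{c_t(T^jx):j\in D\}\!\}\big)_{D\in\mathcal D}\Big),
$$
where double braces denote a multiset.

The *averaging state* $s_L(x)$ lists the numbers $\langle\mathbf 1_e(x),Q\rangle$. Here $e$ runs over letters and $Q$ over products of at most $L$ of the polynomials $A_D$, with repetitions and the empty product allowed. Up to scaling, these numbers are the iterated moving averages of the input at the current position.

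**Proposition 3.1.**

(a) *The hidden state of every position-free $L$-layer Transformer is a function of $c_L$, and some such Transformer with uniform attention computes $c_L$.*

(b) *An $L$-layer Transformer with uniform attention and no FFN computes $s_L$.*

(c) *If $f$ is a real function of $c_t$ and $Q$ is a product of at most $L$ of the $A_D$, then $\langle (f(T^jx))_j,Q\rangle$ is a function of $c_{t+L}(x)$. In particular, $c_L$ determines $s_L$.*

Part (a) is the standard correspondence between message passing and color refinement (Morris et al., 2019; Xu et al., 2019).

### 3.2 Theoretical Limits

**Dataset.** A source is a stationary process $(X_i)_{i\in\mathbb Z}$ with past $\mathbf X=(X_0,X_{-1},\dots)$. A label $Y$ is any finite-valued variable jointly distributed with $\mathbf X$. Next-token prediction is the case $Y=X_1$, and $h=H(X_1\mid\mathbf X)$ is the entropy rate.

A source is *totally ergodic* if every power of the shift is ergodic. It is *aperiodic* if $\mathbf X$ is almost surely not periodic.

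**Loss criterion.** The least expected log loss of an FSMP with state function $g$ is $H(Y\mid g(\mathbf X))$, which we write as $H(Y\mid g)$. On ergodic data this is the almost sure limit of the test loss of the count estimator of Basu et al. We call a design *universal* if $H(X_1\mid c_L)\to h$ for every source.

We first state the reconstruction theorem. Proofs are deferred to Appendices A and B.

**Theorem 3.2.** *For every design there are integers $P$ and $L_0$, independent of the alphabet, with the following properties.*

(a) *Let $L\ge L_0$ and $s_L(x)=s_L(y)$. Then $x_0=y_0$, and on each residue class modulo $P$ in $[1,n_L]$, the pasts $x$ and $y$ either agree or are both constant.*

(b) *Let $L\ge2L_0$ and $c_L(x)=c_L(y)$. Then $x$ and $y$ agree on $[0,n_L]$, or $x$ has period $P$ on $[P+1,n_{L-L_0}]$.*

**Theorem 3.3.** *For every design and every label,*

(a) $H(Y\mid s_L)\to H(Y\mid\mathbf X)$ *if the source is totally ergodic;*

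(b) $H(Y\mid c_L)\to H(Y\mid\mathbf X)$ *if the source is aperiodic.*

Next we treat all sources for a finite set $K$ of spans. Call $p\ge1$ *resonant* if, for each $k\in K$, it divides $k$ or $k-1$. Let $R$ be the event that $\mathbf X$ is periodic with a resonant period. On $R$, let $\theta$ be the vector of letter frequencies of $\mathbf X$. Put $\gamma(K)=\gcd_{k\in K}\binom k2$.

**Theorem 3.4.**

(a) *For every source,*
$$
\lim_{L\to\infty}H(X_1\mid c_L)=h+\Pr(R)\,H(X_1\mid X_0,\theta,R),
$$
*where the last term is zero if $\Pr(R)=0$.*

(b) *The design $K$ is universal if and only if $\gamma(K)=1$. In that case $H(Y\mid s_L)\to H(Y\mid\mathbf X)$ for every source and label.*

(c) *If $\gamma(K)=1$ and some span is even, then for all large $L$ the state $s_L(x)$ determines $x_0,\dots,x_{dL}$ for every $x$. For every other $K$, there are pasts with $x_1\ne y_1$ and $c_L(x)=c_L(y)$ for all $L$.*

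So no single span $k\ge3$ is universal. Our last theorem shows that contiguous windows are atypical in this respect. Call a design *faithful* if $s_L(x)$ determines $x_0,\dots,x_{n_L}$ for all large $L$ and all $x$. A faithful design is universal.

**Theorem 3.5.**

(a) *The single mask $\{1,2,8\}$ is faithful.*

(b) *Let $D$ contain $1$, and contain each of $2,\dots,m$ independently with probability $1/2$. Then the single mask $D$ is faithful with probability tending to $1$ as $m\to\infty$.*

These results extend to individual sequences. For an infinite sequence $\omega$, let $\rho(\omega;g)$ be the limit superior of the per-token log loss of the sequential add-one count estimator on the state $g$. Let $\rho(\omega)$ be the limit of this quantity when $g$ is the last $l$ tokens and $l\to\infty$. This is the finite-state compressibility of $\omega$ (Ziv & Lempel, 1978).

**Corollary 3.6.** *For a faithful design, or a set of spans with $\gamma(K)=1$, we have $\rho(\omega;s_L)\to\rho(\omega)$ for every $\omega$.*

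### 3.3 Understanding the limits

**Attention weights.** By Proposition 3.1, uniform attention with FFNs already yields the most informative state. Under the first hypothesis of Theorem 3.4(c), averaging alone is equivalent at large depth to the identity state function on the receptive field. No choice of weights, FFNs or positional encodings can then give a more informative state at that depth.

For example, take the spans $\{6,8\}$, for which $\gcd(15,28)=1$ and $d=7$. In the MarkovBin2Dec task of Basu et al., the label encodes the last $l$ bits. For large $l$, averaging gives zero loss at depth $\lceil(l-1)/7\rceil$, the first depth at which those bits are visible.

**FFNs.** Total ergodicity cannot be weakened to ergodicity in Theorem 3.3(a). Suppose $4$ is resonant, as it is when all spans are multiples of $4$. Repeat the pattern $0,*,1,*$ with a uniform phase, where the stars are independent fair bits. This source is ergodic and aperiodic, and $h=1/2$ bit.

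In two of the four phases the next token is a fresh bit. Couple the other two phases by giving them the same stars. Their next tokens differ, and their pasts differ by $\pm(\operatorname{Im} i^j)_{j\ge0}$. Since every $A_D(i)$ is real, the two pasts have the same averaging state. Hence $H(X_1\mid s_L)=1$ bit at every depth, whereas $H(X_1\mid c_L)\to1/2$ bit.

**Positional encodings.** With FFNs and growing depth, these can help only on resonant periodic pasts. On a single periodic sequence of resonant period, the network is no better than a bigram model. If all spans are multiples of $4$, it predicts $00110011\dots$ no better than a coin toss, whatever its size. Changing the spans can remove the defect: $\{k,k+2\}$ is universal exactly when $k\not\equiv1\pmod3$.

**Scope.** As in Basu et al., the predictor $f$ is a table indexed by the state, so our results concern information and not gradient training. With one mask, $s_L$ has $(L+1)|\mathcal X|$ coordinates of $O(L\log(d+1))$ bits each, and we assume they are computed exactly. The threshold $L_0$ comes from a compactness argument, and we give no bound on it.

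## 4 Conclusion

Apart from periodic exceptions, overlapping windows supply the order information that prediction needs. For contiguous spans, the exceptions affect the loss exactly when the numbers $\binom k2$ share a factor. For almost every sparse mask there are no exceptions. It remains open to bound $L_0$ and to find how much precision the averaging state needs.

## A Proofs

**Proof of Proposition 3.1.** The first claim of (a) follows by induction on the layers. For the second, encode $c_t$ one-hot. Heads with zero queries and keys return the normalized histograms of the required multisets, and the residual connection retains $c_t$. These data take finitely many values, so an FFN can map them to a one-hot code of $c_{t+1}$.

For (b), reserve a block of $|\mathcal X|$ coordinates for each product, and put the one-hot token in the block of the empty product. Write each product of $t\ge1$ factors in one way as $QA_D$. In layer $t$, the head with mask $D$ writes the average of block $Q$ into block $QA_D$. Letting heads also attend to the current position replaces $A_D$ by $1+A_D$, which leaves the linear span of the products unchanged.

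For (c), observe that $\sum_{j\in D}f(T^jx)$ is a function of $c_{t+1}(x)$, and iterate. ∎

### A.1 Null sequences

Call a sequence $a=(a_j)_{j\ge0}$ *$L$-null* if $\langle a,Q\rangle=0$ for every product $Q$ of at most $L$ of the $A_D$. In particular $a_0=0$. Let $\mathcal N$ be the set of $\{0,\pm1\}$-valued sequences that are $L$-null for every $L$.

Put $B=\sum_{D\in\mathcal D}A_D$. This polynomial has degree $d$ and nonnegative coefficients, with $B(0)=0$ and $B'(0)>0$. An $L$-null sequence satisfies $\langle a,B^t\rangle=0$ for $0\le t\le L$.

**Lemma A.1.** *There is $N$ such that, for every $L$, no $L$-null integer sequence $b$ with $|b_j|\le2$ has its first nonzero entry at an index in $[N,n_L]$.*

*Proof.* Write $B(z)=\lambda z^dW(1/z)$ with $W(0)=1$. Since $1$ is a lag, the polynomial $W$ has degree exactly $d-1$. Let $n$ be the first nonzero index of $b$, and put
$$
E(w)=\sum_{i\ge0}b_{n+i}w^i,\qquad F_r(t)=[w^r]\,E(w)W(w)^t .
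$$
Since $W^t=\sum_m\binom tm(W-1)^m$, the function $F_r$ is a polynomial in $t$. It depends only on $r$ and $b_n,\dots,b_{n+r}$. Comparing coefficients gives
$$
\langle b,B^t\rangle=\lambda^tF_r(t)\qquad\text{when } r=dt-n\ge0 .
$$

For $r\le d^2$, only finitely many polynomials $F_r$ can occur, over all choices of $b$. Choose a positive integer $t_0$ larger than every real root of the nonzero ones, and set $N=dt_0$. Suppose $N\le n\le n_L$. Evaluating at $t=(n+r)/d\ge t_0$ shows that
$$
F_r\equiv0\quad\text{whenever}\quad 0\le r\le d^2,\quad d\mid n+r,\quad n+r\le dL. \tag{1}
$$

First suppose $d-1$ is a lag, so that $W'(0)\ne0$. The least $r\ge0$ with $d\mid n+r$ meets the conditions in (1). But the coefficient of $t^r$ in $F_r$ is $b_nW'(0)^r/r!\ne0$, a contradiction.

Otherwise put $M=(d-1)^2$, so that $n+M\le dL$. For each integer $t\ge0$ define
$$
S_t(w)=\sum_{\xi^d=1}\xi^nE(\xi w)W(\xi w)^t=d\sum_{r:\ d\mid n+r}F_r(t)w^r .
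$$
By (1), every $S_t$ is divisible by $w^{M+1}$. Expand $\prod_{\xi\ne1}(Z-W(\xi w))=\sum_tp_t(w)Z^t$, where $\xi$ runs over $d$-th roots of unity. Then
$$
\sum_tp_t(w)S_t(w)=E(w)\prod_{\xi\ne1}\big(W(w)-W(\xi w)\big).
$$
Each of the $d-1$ factors has degree exactly $d-1$, because $\xi^{d-1}\ne1$. Also $E(0)\ne0$. So the right side vanishes at $0$ to order at most $M$, a contradiction. ∎

Let $U$ consist of $0$ and all roots of unity, with the convention $0^0=1$. We use the following theorem of Szegő (1922): *if a power series has finitely many distinct coefficients and continues analytically across some point of the unit circle, then its coefficients are eventually periodic.*

**Lemma A.2.** *Every $a\in\mathcal N$ is a finite sum $a_j=\sum_{\zeta\in U}\kappa_\zeta\zeta^j$. The coefficients $\kappa_\zeta$ sum to zero on each fiber of the map $\zeta\mapsto(A_D(\zeta))_{D\in\mathcal D}$.*

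*Proof.* Let $G(w)=\sum_ja_jw^{-j-1}$ for $|w|>1$. For $\rho>1$ and any polynomial $Q$,
$$
\langle a,Q\rangle=\frac1{2\pi i}\oint_{|w|=\rho}G(w)Q(w)\,dw .
$$
Take real numbers $z>\rho>1$. For $|w|\le\rho$ we have $|B(w)|\le B(\rho)<B(z)$. Expanding a geometric series and using $\langle a,B^t\rangle=0$ gives
$$
\oint_{|w|=\rho}\frac{G(w)\,dw}{B(w)-B(z)}=0 .
$$
The integrand is $O(|w|^{-2})$ at infinity. Hence its residues at the roots of $B(w)=B(z)$, all of which lie outside the contour, sum to zero.

The equation $B(w)=B(1)$ has a simple root at $1$, and its other roots lie in $|w|>1$. Indeed, if $|w|\le1$ and $\operatorname{Re}B(w)=B(1)$, then $w^j=1$ for every lag $j$, including $j=1$.

Surround the other roots by small disjoint closed discs in $|w|>1$, and let $\Gamma$ be their total boundary. For $z$ near $1$, Rouché's theorem shows that $\Gamma$ encloses exactly the roots of $B(w)=B(z)$ other than $z$. Therefore, for real $z>1$ near $1$,
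$$
G(z)=-\frac{B'(z)}{2\pi i}\oint_\Gamma\frac{G(w)\,dw}{B(w)-B(z)} .
$$
The right side is holomorphic in a disc about $1$. So $G$ continues across $1$, and $a$ is eventually periodic by Szegő's theorem.

We may thus write $a_j=r_j+\sum_\zeta\kappa_\zeta\zeta^j$, where $r$ is finitely supported and the sum is over finitely many roots of unity. Then
$$
\langle r,B^t\rangle+\sum_\zeta\kappa_\zeta B(\zeta)^t=0\qquad(t\ge0).
$$
The first term vanishes for large $t$, since $z^t$ divides $B^t$. By the Vandermonde determinant, the second term then vanishes for all $t\ge1$, and hence so does the first. If the last nonzero entry of $r$ had index $m\ge1$, we would have $\langle r,B^m\rangle=r_mB'(0)^m\ne0$. So $r$ is supported at $0$ and supplies the term $\zeta=0$.

Finally, $a\in\mathcal N$ implies $\sum_{\zeta\in U}\kappa_\zeta\,\Phi\big((A_D(\zeta))_D\big)=0$ for every polynomial $\Phi$. Choose $\Phi$ equal to $1$ at one of the finitely many points that occur and to $0$ at the others. ∎

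**Lemma A.3.** *The set $\mathcal N$ is finite, and its members have a common period $P$ on $j\ge1$. There is $L_0$ such that, for $L\ge L_0$, every $L$-null $\{0,\pm1\}$-valued sequence agrees on $[0,n_L]$ with a member of $\mathcal N$.*

*Proof.* Since $n_L\to\infty$, Lemma A.1 shows that distinct members of $\mathcal N$ differ before index $N$. So $\mathcal N$ is finite, and Lemma A.2 gives $P$.

For some $L_0$, every $L_0$-null $\{0,\pm1\}$-valued sequence agrees on $[0,N]$ with a member of $\mathcal N$. Otherwise, counterexamples for $L\to\infty$ would have a coordinatewise convergent subsequence. Its limit would lie in $\mathcal N$ and agree with its late terms on $[0,N]$, which is absurd.

Now let $a$ be $L$-null with $L\ge L_0$, and let $a^*\in\mathcal N$ agree with it on $[0,N]$. Lemma A.1 applied to $a-a^*$ gives agreement on $[0,n_L]$. ∎

The equality $s_L(x)=s_L(y)$ says that $\mathbf 1_e(x)-\mathbf 1_e(y)$ is $L$-null for every letter $e$. Lemma A.3 therefore gives
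$$
\mathcal N=\{0\}\ \Longrightarrow\ \text{the design is faithful}. \tag{2}
$$

### A.2 Reconstruction and prediction

**Proof of Theorem 3.2.** Take $P$ and $L_0$ from Lemma A.3, and increase $L_0$ so that $n_{L_0}\ge2P$.

(a) Each sequence $a^e=\mathbf 1_e(x)-\mathbf 1_e(y)$ is $L$-null. It therefore vanishes at $0$ and has period $P$ on $[1,n_L]$. If $x_j\ne y_j$ for some $j$ in this range, then $a^{x_j}=1$ and $a^{y_j}=-1$ throughout the class of $j$. So $x$ and $y$ are both constant on that class.

(b) Put $t=L-L_0\ge L_0$, and suppose $x$ and $y$ differ on $[0,n_L]$. By (a), $x_j\ne y_j$ for some $j\in[1,P]$. Let $u=T^jx$, and let $f$ be the indicator of the set $\{v:c_t(v)=c_t(u)\}$.

By Proposition 3.1(c), the sequence $a_i=f(T^ix)-f(T^iy)$ is $L_0$-null. We have $a_j=1$, because $c_t$ determines the current token. Since $j+P\le n_{L_0}$, Lemma A.3 gives $a_{j+P}=1$. Hence $c_t(T^Pu)=c_t(u)$.

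Apply (a) to $u$ and $T^Pu$. On each residue class in $[1,n_t]$, either $u_i=u_{i+P}$ throughout, or $u$ is constant. In both cases $u$ is constant on that class. So $x$ has period $P$ on $[j+1,j+n_t]$, which contains $[P+1,n_t]$. ∎

We record two standard facts.

**(F1)** Let $g_L$ be $s_L$ or $c_L$, and put $g_\infty=(g_L)_{L\ge0}$. By martingale convergence, $H(Y\mid g_L)\downarrow H(Y\mid g_\infty)$. If $g_\infty$ is injective on a Borel set, its inverse there is Borel, by the Lusin–Souslin theorem. If that set has probability one, the limit is therefore $H(Y\mid\mathbf X)$.

**(F2)** The event that $\mathbf X$ has period $p$ is contained in the event that $T^m\mathbf X$ has period $p$, and the two have equal probability. So almost surely an eventually periodic past is periodic. By the same argument one step later, $X_1$ almost surely continues a periodic past.

**Proof of Theorem 3.3.** (a) By the ergodic theorem for the $P$-th power of the shift, almost every past has letter frequencies equal to the law of $X_0$ along every class modulo $P$. Two such pasts cannot be constant and different on a class. By Theorem 3.2(a), $s_\infty$ is injective on these pasts, and (F1) applies.

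(b) By Theorem 3.2(b), $c_\infty$ is injective on the pasts that are not eventually periodic. These have probability one by (F2), and (F1) applies. ∎

### A.3 Contiguous spans

**Lemma A.4.** *If the design contains span $k$, then on $j\ge1$ every $a\in\mathcal N$ has mean zero and has period $k$ or $k-1$.*

*Proof.* We apply Lemma A.2 to the single polynomial $A(z)=z+\dots+z^{k-1}$. For $|\zeta|=1$ and $v=A(\zeta)$,
$$
v=\zeta^k\,\bar v,\qquad 1+v=\zeta^{k-1}(1+\bar v).
$$
So $v$ determines $\zeta$ unless $v\in\{0,-1\}$. Hence $\kappa_\zeta=0$ unless $\zeta=0$, or $\zeta\ne1$ is a $k$-th or $(k-1)$-th root of unity. For $j\ge1$ we can therefore write $a_j=\alpha_j+\beta_j$, where $\alpha$ has period $k$, $\beta$ has period $k-1$, and both have mean zero.

Since $k$ and $k-1$ are coprime,
$$
(k-1)\alpha_j=\sum_{r=0}^{k-2}a_{j+rk}\in\mathbb Z,\qquad k\beta_j=\sum_{r=0}^{k-1}a_{j+r(k-1)}\in\mathbb Z .
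$$
Then $k\alpha_j=ka_j-k\beta_j$ is an integer too, so $\alpha$ and $\beta$ are integer-valued. If both were nonzero, each would take a value at least $1$. The Chinese remainder theorem would then give $a_j\ge2$ for some $j$, which is impossible. ∎

**Proof of Theorem 3.4.** Write $x\sim y$ if $c_\infty(x)=c_\infty(y)$.

*Step 1: if $x$ and $y$ have resonant periods, the same frequencies $\theta$, and $x_0=y_0$, then $x\sim y$.*

Suppose that for some $k\in K$ one period divides $k$ and the other divides $k-1$. Then $\theta$ is an integer vector, so $x=y$ is constant. Otherwise the least common multiple $p$ of the periods is resonant.

Consider the $T$-invariant set of pasts $u$ with period $p$ and frequencies $\theta$. The letter counts of $u_1,\dots,u_{k-1}$ are $(k-1)\theta$ if $p\mid k-1$. If $p\mid k$, they are $k\theta$ less one copy of $u_0$. In both cases they are determined by $u_0$. By induction on $t$, the state $c_t(u)$ is a function of $u_0$ on this set.

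*Step 2: if $x\ne y$ are periodic and $x\sim y$, then they satisfy the hypotheses of Step 1.*

Clearly $x_0=y_0$. The frequencies agree because each $\mathbf 1_e(x)-\mathbf 1_e(y)$ lies in $\mathcal N$ and so has mean zero.

Fix $k\in K$. Choose $j\ge1$ with $x_j\ne y_j$, put $u=T^jx$, and let $f_t$ be the indicator of $\{v:c_t(v)=c_t(u)\}$. The sequence $(f_t(T^ix)-f_t(T^iy))_i$ lies in $\mathcal N$ and equals $1$ at $j$. By Lemma A.4, one number $m\in\{k-1,k\}$ is a period of it on $i\ge1$ for infinitely many $t$. Hence $T^{rm}u\sim u$ for all $r\ge0$.

For a letter $e$, put $b=\mathbf 1_e(u)-\mathbf 1_e(T^mu)$. This sequence lies in $\mathcal N$ and vanishes at all multiples of $m$. Let $m'$ be the other member of $\{k-1,k\}$. Lemma A.4 leaves two cases.

- If $b$ has period $m'$ on $i\ge1$, then $b=0$, because the positive multiples of $m$ meet every class modulo $m'$.
- If $b$ has period $m$ on $i\ge1$, then for such $i$ the sum $nb_i=\sum_{r<n}b_{i+rm}$ telescopes and is bounded in $n$. Again $b=0$.

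So $u$ has period $m$. Since $x$ is periodic, it has period $m$ as well. As $k$ was arbitrary, the least period of $x$ is resonant, and the same holds for $y$.

*Part (a).* By (F2), we may discard the pasts that are eventually periodic but not periodic. By Theorem 3.2(b) and Steps 1 and 2, the classes of $\sim$ are then singletons outside $R$. On $R$, which consists of finitely many pasts, they are the level sets of $(x_0,\theta)$. By (F1), the limit equals
$$
\Pr(R^c)H(X_1\mid\mathbf X,R^c)+\Pr(R)H(X_1\mid X_0,\theta,R).
$$
The first term is $h$, since $H(X_1\mid\mathbf X,R)=0$ by (F2).

*Part (b).* Divisors of resonant numbers are resonant, and every $p\ge3$ is divisible by $4$ or by an odd prime. An odd prime is resonant exactly when it divides $\gamma(K)$, and $4$ is resonant exactly when $\gamma(K)$ is even. So $\gamma(K)=1$ if and only if no $p\ge3$ is resonant.

If $p\ge3$ is resonant, take a uniformly shifted copy of $(0^{p-1}1)^\infty$. This source has $h=0$, while the limit in (a) is $H(X_1\mid X_0)>0$.

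Now let $\gamma(K)=1$. By Lemma A.4, each member of $\mathcal N$ has mean zero and a resonant least period on $j\ge1$. Thus
$$
\mathcal N\subseteq\{0,\ \pm(0,1,-1,1,-1,\dots)\}, \tag{3}
$$
and we may take $P=2$. Suppose $x\ne y$ and $s_\infty(x)=s_\infty(y)$. By (3), $x_0=y_0$ and $x_j\ne y_j$ for all $j\ge1$. By Theorem 3.2(a), both pasts have period $2$ on $j\ge1$. They cannot both be periodic, since that would give $x_2=x_0=y_0=y_2$.

By (F2), $s_\infty$ is therefore injective on a set of probability one. Now (F1) gives $H(Y\mid s_L)\to H(Y\mid\mathbf X)$. Since $c_L$ determines $s_L$, the design is universal.

*Part (c).* If $k$ is even, the nonzero sequences in (3) have sum $\pm1$ over the lags $1,\dots,k-1$. So $\gamma(K)=1$ and an even span force $\mathcal N=\{0\}$, and (2) applies with $n_L=dL$.

If $\gamma(K)>1$, take a resonant $p\ge3$ and apply Step 1 to $x=(010^{p-2})^\infty$ and $y=(0010^{p-3})^\infty$. If all spans are odd, take $x=0(01)^\infty$ and $y=0(10)^\infty$. For each $k\in K$, the multisets $\{\!\{T^jx:1\le j<k\}\!\}$ and $\{\!\{T^jy:1\le j<k\}\!\}$ coincide, so $x\sim y$ by induction on the depth. ∎

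**Proof of Corollary 3.6.** Let $\mathcal M$ be the set of weak limit points of the empirical block distributions of $\omega$. It is a nonempty compact set of stationary laws. For fixed $g$, the cumulative loss of the add-one estimator on $n$ tokens is $n$ times the empirical conditional entropy, up to $O(\log n)$. The map $\mu\mapsto H_\mu(X_1\mid g)$ is continuous, so
$$
\rho(\omega;g)=\max_{\mu\in\mathcal M}H_\mu(X_1\mid g).
$$
For a decreasing sequence of continuous functions on a compact set, the limit commutes with the maximum. Both for $g=s_L$ and for $g$ equal to the last $l$ tokens, the functions decrease to the entropy rate $h(\mu)$. So both limits equal $\max_{\mu\in\mathcal M}h(\mu)$. ∎

## B Sparse Masks

By Lemma A.2 and (2), a single mask $D$ is faithful whenever $A_D$ is injective on $U$. We verify this condition for both parts of Theorem 3.5.

### B.1 An explicit mask

We use the classification of short vanishing sums (Poonen & Rubinstein, 1998). *A vanishing sum of six roots of unity splits into three vanishing pairs, or splits into two vanishing triples, or is a rotation of*
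$$
\xi^5+\xi^{25}+\xi^6+\xi^{12}+\xi^{18}+\xi^{24},\qquad\xi=e^{2\pi i/30}.
$$
In a vanishing triple, the ratio of any two terms is a primitive cube root of unity.

**Proof of Theorem 3.5(a).** Let $A(z)=z+z^2+z^8$. If $A(\zeta)=0$ at a root of unity, then $\zeta$ and $\zeta^6$ are both primitive cube roots of unity, which is impossible. It remains to show that roots of unity satisfying
$$
\zeta+\zeta^2+\zeta^8-\eta-\eta^2-\eta^8=0
$$
are equal.

*Three pairs, each mixing $\zeta$ and $\eta$.* Then $\zeta,\zeta^2,\zeta^8$ is a permutation of $\eta,\eta^2,\eta^8$. If $\eta=\zeta^2$, matching the remaining terms gives $\zeta^3=\zeta^8=1$ or $\zeta^{15}=\zeta^4=1$. If $\eta=\zeta^8$, it gives $\zeta^{15}=\zeta^{62}=1$ or $\zeta^{63}=\zeta^{14}=1$. In every case $\eta=\zeta$.

*Three pairs, only one mixed.* Two terms of $A(\zeta)$ cancel, so $\zeta^7=-1$ or $\zeta^6=-1$. In the first case $A(\zeta)=\zeta^2$ is a seventh root of unity, and $\zeta=-A(\zeta)^4$. In the second, $A(\zeta)=\zeta$ is not a seventh root of unity. The same holds for $\eta$, so the common value of $A$ forces $\zeta=\eta$.

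*Two triples.* Since $A(\zeta)\ne0$, the triples are $\{\zeta^i,\zeta^j,-\eta^m\}$ and $\{-\eta^{i'},-\eta^{j'},\zeta^{m'}\}$. Let $\zeta_2$ and $\eta_2$ be the components of $\zeta$ and $\eta$ whose orders are powers of $2$. The three terms of a triple have the same such component.

For distinct $i,j\in\{1,2,8\}$, the equation $\zeta_2^i=\zeta_2^j$ forces $\zeta_2^2=1$ and $\zeta_2^i=1$. Likewise $\eta_2^2=1$. The first triple now gives $\eta_2^m=-1$, so $m=1$. Symmetrically, $m'=1$.

The first triple is therefore $\{\zeta^2,\zeta^8,-\eta\}$. So $\zeta^6$ has order $3$ and $-\eta=\zeta^{14}$. Similarly $-\zeta=\eta^{14}=\zeta^{196}$. Hence $\zeta^{390}=\zeta^{18}=1$, which gives $\zeta^6=1$, a contradiction.

*The exceptional sum.* As ratios of terms, $\zeta=\xi^s$ and $\eta=\xi^t$ for some integers $s,t$. Label the six terms by their exponents $5,25,6,12,18,24$ before rotation. The labels of $\zeta^2$ and $\zeta^8$ are congruent modulo $6$, and so are those of $-\eta^2$ and $-\eta^8$. These four terms must have the labels $6,12,18,24$, leaving $5$ and $25$ for $\zeta$ and $-\eta$.

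It follows that $s$ and $t$ are odd. Then $-\eta/\zeta=\xi^{15+t-s}$ has an odd exponent, although it equals $\xi^{\pm20}$. This is a contradiction. ∎

### B.2 Random masks

Verbitsky and Zhukovskii (2023) study walk counts on a random circulant graph of a given order. Here one mask must separate roots of unity of all orders at once. We use Quine's (1973) bound in the form given by Kalmykov and Kovalev (2019, Theorem 2.1). *Let $Q$ be a polynomial of degree $q\ge1$ that is not a polynomial in $z^s$ for any $s\ge2$. Then at most $(q-1)^2$ unordered pairs of distinct points of the unit circle have equal values under $Q$.*

**Proof of Theorem 3.5(b).** Fix distinct $\zeta,\eta\in U$. Let $n$ be the least common multiple of the orders of those that are nonzero. At most $(n+1)^2$ pairs have a given $n$. Put $v_j=\zeta^j-\eta^j$, and let $\pi_m(\zeta,\eta)$ be the probability that $\sum_{j\in D}v_j=0$.

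We have $v_j=v_1\ne0$ whenever $j\equiv1\pmod n$. Conditioning on all other lags bounds $\pi_m$ by the largest atom of a fair binomial law with $\lfloor(m-1)/n\rfloor$ trials. So $\pi_m(\zeta,\eta)\to0$ for each fixed pair.

For a bound that is uniform in $m$, let $\varphi$ be Euler's function and put
$$
r=\big\lfloor\sqrt{\varphi(n)/2}\big\rfloor,\qquad J=\{1\le j\le r: v_j\ne0\}.
$$
No two consecutive $v_j$ vanish and $v_1\ne0$, so $|J|\ge r/2$.

We claim that $(v_j)_{j\in J}$ is linearly independent over $\mathbb Q$. If $\zeta$ or $\eta$ is zero, this follows from $r\le\varphi(n)$. Otherwise a relation gives a nonzero $C\in\mathbb Q[z]$, supported on $J$, with $C(\zeta)=C(\eta)$. Write $C(z)=Q(z^s)$ with $s$ maximal. Then $\zeta^s\ne\eta^s$, by the definition of $J$.

By Quine's bound, at most $2s^2(\deg Q-1)^2<2r^2\le\varphi(n)$ ordered pairs on the unit circle have distinct $s$-th powers and equal values under $C$. But the $\varphi(n)$ Galois conjugates of $(\zeta,\eta)$ are distinct pairs of this kind. This contradiction proves the claim.

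If $m\le r$, the claim and $1\in D$ give $\pi_m=0$. If $m>r$, condition on the lags outside $J$. At most one choice of $D\cap J$ makes the sum vanish, so $\pi_m\le2^{1-r/2}$.

Since $\varphi(n)\ge\sqrt{n/2}$, the series $\sum_n(n+1)^2\,2^{1-r/2}$ converges. By dominated convergence, $\sum_{\zeta\ne\eta}\pi_m(\zeta,\eta)\to0$. So $A_D$ is injective on $U$ with probability tending to $1$. ∎
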